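# Calibration Granularity under Label Shift: Worst-Case Limits of Distribution-Dependent Binning

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeong et al. [2026] estimate label shift with a histogram-binned classifier, and choose the number of bins $B$ by weighing calibration error against the smallest eigenvalue that the bins retain. We determine how much binning can guarantee when the bins may have any shape, be randomized, and depend on the source distribution. We consider $K$ balanced source classes and a canonically calibrated base classifier whose normalized eigenvalue is at least $\gamma$. For $B\ge K$ and $\gamma\ge K^{-1+\epsilon}$, the best worst-case guarantee has order $\min\{\gamma,\gamma^2\log_K B\}$, with constants depending only on $\epsilon$. For fixed $\gamma$ and $K\to\infty$, no scheme with $o(K^2)$ bins improves the guarantee $\gamma^2$ of one sampled label by more than a factor $9/8+o(1)$, and this constant is sharp. For a known source and bounded weights, we also obtain the minimax risk of online prior estimation, even when the bins are redesigned in every round. Finally, we locate the threshold on $\gamma$ below which $K^{o(1)}$ equal-mass confidence bins per class can lose identifiability. It is $\frac34-(\frac{\ln3}{4}+o(1))\frac{\ln\ln K}{\ln K}$.

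## 1 INTRODUCTION

Under label shift, the class proportions change after training while the law of the features within each class stays fixed. Adaptation then depends on estimating the new proportions from unlabeled inputs. The BBSE method does so by inverting a confusion matrix [Lipton et al., 2018]. Garg et al. [2020] showed that BBSE and maximum likelihood both match distributions on a representation $z$ of the input. Their error bounds are governed by

$$\lambda_z=\lambda_{\min}\big(\mathbb E[f_zf_z^\top]\big),\qquad f_z=P_{\rm tr}(y=\cdot\mid z),$$

and they attribute the inefficiency of BBSE to a coarse choice of $z$.

Jeong et al. [2026] turned this observation into a design. Their algorithm MALO splits each predicted class into $s$ equal-mass confidence bins, giving $B=Ks$ bins in total. They choose $s$ by minimizing a bound of the form

$$J(z)=\frac{B\ln(2B/\delta)}{n_{\rm cal}\,\lambda_z^2},\tag{1}$$

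where $n_{\rm cal}$ is the calibration sample size and $\delta\in(0,1)$. (Their denominator includes an allowance for estimating $f_z$, which changes (1) by a factor of at most 4.) Their analysis treats one family of bins and measures the loss relative to infinitely many bins of that family. It leaves open how large $\lambda_z$ can be made with $B$ bins of any kind.

Earlier results do not settle this question. Sampling one label from a calibrated classifier gives the soft confusion matrix [Garg et al., 2020], which squares the normalized eigenvalue. Reverse data processing inequalities control the loss from quantization for two distributions [Pensia et al., 2022]. For vectors in the unit ball, the best $B$-cell partition loses $O(1/\sqrt{\ln B})$ of the covariance in Frobenius norm [Jain et al., 2022, Boedihardjo et al., 2023]. That bound is additive, so it certifies a positive $\lambda_z$ only when $\ln B$ has order at least $K^2$. Barnes et al. [2020] derived estimation lower bounds from the trace of the Fisher information of a quantized sample. We use their method, but the sharp constants require a separate counting argument.

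## 2 CONTRIBUTIONS

We assume balanced source classes and a calibrated base classifier with $K\lambda_x\ge\gamma$. All statements concern the worst source in this class.

- For $B\ge K$ and $\gamma\ge K^{-1+\epsilon}$, we find the order of the eigenvalue that the best $B$ bins retain. Keeping half of it takes $K^{\Theta(1/\gamma)}$ bins (Theorem 5.3).
- We show that granularity pays in steps. As $K\to\infty$ and then $\gamma\to0$, the guarantee is asymptotic to $r\gamma^2$ throughout $K^r\le B=o(K^{r+1})$. On the first step we obtain the exact limit when $1/\gamma$ is an integer, and when $\gamma\ge1/2$ and $B/K\to\infty$ (Theorem 5.4).
- For fixed $\gamma<1$ and large $K$, one sampled label is within a factor $81/64+o(1)$ of the best worst-case value of (1). Optimally tuned equal-mass bins can be worse by a factor of order $K$ (Corollary 5.5 and Theorem 5.7).
- We derive matching risk bounds for online estimation with a known source and bounded weights (Theorem 5.6). We also find the identifiability threshold of equal-mass bins to second order when $s=K^{o(1)}$ (Theorem 5.7).

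## 3 PROBLEM SETUP AND OVERVIEW

### 3.1 DEFINITIONS AND ASSUMPTIONS

**Notations.** Let $K\ge2$. We write $e_k$ for a basis vector, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_A$ for the indicator vector of $A\subseteq[K]$. Expectations refer to the source unless stated otherwise.

**Assumption 3.1** (Label Shift, Balanced Source). $P_{\rm te}(x\mid y)=P_{\rm tr}(x\mid y)$ and $\pi_{\rm tr}=\mathbf 1/K$.

**Assumption 3.2** (Calibrated Base Classifier). The base classifier outputs $\eta(x)=P_{\rm tr}(y=\cdot\mid x)$.

Assumption 3.2 covers every canonically calibrated classifier, by taking $x$ to be its output.

**Definition 3.3** (Binning and Separation). A representation $z$ is a possibly randomized function of $x$. It is a *$B$-binning* if it takes at most $B$ values. Its *separation* is

$$\gamma(z)=\lambda_{\min}(M_z)=K\lambda_z,\qquad M_z=K\,\mathbb E[f_zf_z^\top].$$

We have $M_z\mathbf 1=\mathbf 1$, and Jensen's inequality gives $0\le\gamma(z)\le\gamma(x)\le1$. The separation is the smallest principal inertia component of the label [Calmon et al., 2017]. The law of $z$ identifies every target prior exactly when $\gamma(z)>0$.

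If the class-conditional laws are non-atomic, every randomized binning has a deterministic version with the same law of $(y,z)$ [Dvoretzky et al., 1951]. Randomization is therefore only a convenience for such sources.

### 3.2 PROBLEM FORMULATION

**Goal 1: Retained separation.** We study

$$\Psi_K(\gamma,B)=\inf_{P_{\rm tr}:\ \gamma(x)\ge\gamma}\ \ \sup_{B\text{-binnings }z}\gamma(z).$$

The bins are chosen after the source, so any rule that learns bins from source data is included.

**Goal 2: Online estimation.** A *$B$-bin method* knows $P_{\rm tr}$ and receives i.i.d. target inputs. In each round it selects a $B$-binning, using its own randomness and the earlier bin indices, and observes only the bin of the new input. Stage 1 of MALO is a special case. For $\rho\in(0,1)$, define

$$\mathcal R_\rho=\sup_{P_{\rm tr}:\ \gamma(x)\ge\gamma}\ \inf_{B\text{-bin methods}}\ \sup_{\|K\pi_{\rm te}-\mathbf 1\|_\infty\le\rho}\mathbb E_{\rm te}\|\hat\pi_T-\pi_{\rm te}\|_2^2,$$

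where $\hat\pi_T$ is the estimate after $T$ rounds.

## 4 PROPOSED CONSTRUCTIONS

### 4.1 TWO BINNING SCHEMES

Both schemes use only $\eta(x)$.

**Sampled labels.** Let $z_r$ consist of $r$ independent labels drawn from $\eta(x)$. This uses $K^r$ bins. The case $r=1$ is the soft confusion matrix construction, and the general case is Maurey's empirical method [Pisier, 1981].

**A label with a weight.** Let $\hat y$ be the top label and $c=\eta_{\hat y}(x)$ its confidence. Generate $(k,\phi)$ as follows.

1. If $c\le1/2$, draw $k$ from $\eta(x)$ and set $\phi=1/2$.
2. If $c>1/2$, set $(k,\phi)=(\hat y,c)$ with probability $1-\frac{1-c}{2c}$. Otherwise draw $k\ne\hat y$ with probability $\eta_k/(1-c)$ and set $\phi=1-c$.

For $s\ge2$, round $\phi$ at random and without bias to a neighboring point $\tilde\phi$ of $\{0,\frac1{s-1},\dots,1\}$. The representation $\tilde z_s=(k,\tilde\phi)$ uses $Ks$ bins.

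### 4.2 A HARD SOURCE

For $\gamma\in(0,1]$, put $\gamma'=\gamma+(1-\gamma)/K$. Choose $m\in[K-1]$ with $\frac1{m+1}\le\gamma'\le\frac1m$, and a random size $N\in\{m,m+1\}$ with $\mathbb E[1/N]=\gamma'$. Under the source $P_{K,\gamma}$, the input $x$ is a uniform subset of $[K]$ of size $N$, and $y$ is uniform in $x$. Random-subset channels are familiar from private estimation [Ye and Barg, 2018].

The matrix $M_x$ is invariant under permutations of the classes and has trace $K\gamma'=1+(K-1)\gamma$. Hence $\gamma(x)=\gamma$.

Let $\ell$ be the piecewise linear function through the points $(1/j,1/j^2)$, $j\ge1$. Then $\mathbb E[1/N^2]=\ell(\gamma')$. On $[\frac1{j+1},\frac1j]$,

$$\gamma^2\le\ell(\gamma)=\frac{(2j+1)\gamma-1}{j(j+1)}\le\Big(1+\frac1{4j(j+1)}\Big)\gamma^2\le\frac98\gamma^2.\tag{2}$$

## 5 THEORETICAL ANALYSIS

Section 5.1 bounds the retained separation, and Section 5.2 converts the bounds into estimation rates. Section 5.3 compares equal-mass bins with the optimum.

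### 5.1 STEP I: RETAINED SEPARATION

**Lemma 5.1** (Guarantees of the Schemes). *If $\gamma(x)\ge\gamma$, then*

$$\gamma(z_r)\ge\frac{r\gamma^2}{1+(r-1)\gamma},\qquad \gamma(\tilde z_s)\ge\frac{3\gamma-1}{2}-\frac1{2(s-1)^2}.$$

For the converse, define $\tau(z)=\mathbb E\|f_z-\mathbf 1/K\|_2^2$. Since $\operatorname{tr}M_z=1+K\tau(z)$ and $M_z\mathbf 1=\mathbf 1$,

$$\gamma(z)\le\tfrac K{K-1}\,\tau(z).\tag{3}$$

**Lemma 5.2** (Information in $B$ Bins). *Let $B\ge K$, and let $\tau_B$ be the supremum of $\tau(z)$ over all $B$-binnings of $P_{K,\gamma}$.*

*(i) For every integer $r\ge1$,*
$$\tau_B\le\ell(\gamma')\Big[r+2(m+1)^3\big(B/K^{r+1}\big)^{1/(r+2)}\Big].$$

*(ii) If $\gamma\ge1/K$, then $\tau_B\le\min\{\gamma,\ 54\gamma^2\ln B/\ln(eK\gamma)\}$.*

The lemmas are proved in Sections A.1 and A.2. They yield the next three results, proved in Section A.3.

**Theorem 5.3** (Granularity Law). *Under Assumptions 3.1 and 3.2, for $B\ge K$ and $1/K\le\gamma\le1$,*

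$$\frac14\min\Big\{\gamma,\ \gamma^2\frac{\ln B}{\ln K}\Big\}\le\Psi_K(\gamma,B)\le\min\Big\{\gamma,\ 108\,\gamma^2\frac{\ln B}{\ln(eK\gamma)}\Big\}.$$

*If $\gamma\ge K^{-1+\epsilon}$, the bounds agree within a factor $O(1/\epsilon)$, and the least $B$ that guarantees separation $\gamma/2$ lies between $K^{\epsilon/(216\gamma)}$ and $K^{\lceil1/\gamma\rceil}$.*

**Theorem 5.4** (Staircase). *Under Assumptions 3.1 and 3.2, fix $\gamma\in(0,1)$ and an integer $r\ge1$. Let $K\to\infty$ with $K^r\le B=o(K^{r+1})$. Then*

$$\frac{r\gamma^2}{1+(r-1)\gamma}\le\Psi_K(\gamma,B)\le r\,\ell(\gamma)+o(1).$$

*For $r=1$, that is, for $K\le B=o(K^2)$:*

*(i) If $1/\gamma$ is an integer, then $\Psi_K(\gamma,B)\to\gamma^2$.*

*(ii) If $\gamma\ge1/2$ and $B/K\to\infty$, then $\Psi_K(\gamma,B)\to(3\gamma-1)/2$.*

*(iii) If $\gamma\le1/2$, then $\gamma^2\le\Psi_K(\gamma,B)\le\frac{25}{24}\gamma^2+o(1)$.*

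Thus $s=o(K)$ bins per class, however designed, raise the guarantee $\gamma^2$ by a factor of at most $9/8+o(1)$. Part (ii) attains this factor at $\gamma=2/3$. In criterion (1), so small a gain does not pay for a second bin per class.

**Corollary 5.5** (Worst-Case Optimal Binning Strategy). *Fix $\gamma\in(0,1)$ and put $J_0=K^3\ln(2K/\delta)/(n_{\rm cal}\gamma^4)$. Every source with $\gamma(x)\ge\gamma$ has $J(z_1)\le J_0$. On $P_{K,\gamma}$ with $K\to\infty$, every $K$-binning has $J\ge(\frac{64}{81}-o(1))J_0$. For large $K$, every $Ks$-binning of this source with $s\ge2$ has $J\ge\frac32J_0$.*

### 5.2 STEP II: ONLINE ESTIMATION OF $\pi$

Lemma 5.2 controls a trace, so it also limits the estimation error itself.

**Theorem 5.6** (Minimax Risk of Binned Methods). *Suppose Assumptions 3.1 and 3.2 hold.*

*(i) If $B\ge K$ and $\gamma\ge K^{-1+\epsilon}$, then, up to constants depending only on $\epsilon$,*
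$$\mathcal R_{1/2}\asymp\min\Big\{\frac1K,\ \frac1{T\gamma}+\frac1{T\gamma^2\log_KB}\Big\}.$$

*(ii) Fix $\rho$, and fix $\gamma$ with $1/\gamma$ an integer. If $K\to\infty$, $K\le B=o(K^2)$ and $T/K\to\infty$, then*
$$1-\rho-o(1)\le T\gamma^2\,\mathcal R_\rho\le1+\rho.$$
*The upper bound is achieved by BBSE with one sampled label per input.*

The proof is in Section B. Its lower bounds also hold for the time-averaged error studied by Jeong et al. [2026]. Without binning, the risk is at most $(1+\rho)/(T\gamma)$. In the range of (i), polynomially many bins therefore leave the quadratic dependence of BBSE on $1/\gamma$ in place, even with unlimited calibration data.

### 5.3 ANALYSIS OF EQUAL-MASS BINS

Let $z_s^{\rm em}$ be the population version of the bins in MALO. Each region $\{\hat y=k\}$ is cut into $s$ parts of equal probability in order of confidence, with ties in confidence split at random. Define

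$$\gamma^*(K,s)=\sup\{\gamma(x):\ \text{sources with }\gamma(z_s^{\rm em})=0\}.$$

**Theorem 5.7** (Limits of Equal-Mass Binning). *Suppose Assumptions 3.1 and 3.2 hold.*

*(i) For every $K$ and $\gamma\in(0,1)$, there is a source with $\gamma(x)\ge\gamma$ such that, for all $s\ge1$,*
$$\gamma(z_s^{\rm em})\le\frac{2s}{(1-\gamma)K},\qquad J(z_s^{\rm em})\ge\frac{(1-\gamma)\gamma^4}{2}\,K\,J_0.$$

*(ii) If $K\to\infty$ and $1\le s\le K^{o(1)}$, then*
$$\gamma^*(K,s)=\frac34-\Big(\frac{\ln3}4+o(1)\Big)\frac{\ln\ln K}{\ln K}.$$

The proof is in Section C. For $s=1$, part (ii) gives the separation that forces the hard confusion matrix to be invertible, which is Assumption 5.1 of Jeong et al. [2026]. Adding equal-mass bins does not move this threshold, even to second order. The examples in (ii) violate that assumption, so they do not contradict their theorems. They show that it cannot be replaced by $\gamma(x)\ge\gamma$ for any fixed $\gamma<3/4$.

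## 6 CONCLUSION

For balanced classes and a calibrated base classifier, the worst-case improvement available to MALO comes almost entirely from changing how inputs are assigned to bins. One sampled label nearly optimizes its criterion, and substantially more separation requires on the order of $K^2$ bins. Finer bins can still help on a particular source.

Two gaps remain. The bounds of Theorem 5.3 can differ by a factor of order $\ln K$ when $\gamma$ is near $1/K$. The exact heights of the steps are determined only in cases (i) and (ii) of Theorem 5.4 and in the limit $\gamma\to0$.

---

# Supplementary Material

## A PROOFS FOR SECTION 5.1: RETAINED SEPARATION

### A.1 PROOF OF LEMMA 5.1

**Step 1: Test functions.** Normalize $v\in\mathbb R^K$ by $\mathbb E v_y^2=\|v\|_2^2/K=1$, and put $\nu=\eta^\top v$. Then $\gamma(z)$ is the minimum of $\mathbb E(f_z^\top v)^2$ over such $v$. Applying $M_x\succeq\gamma I$ to $v$ and to each $e_k$ gives

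$$\mathbb E\nu^2\ge\gamma,\qquad \mathbb E\sum_k\eta_k^2v_k^2\ge\gamma,\qquad\text{while}\quad \mathbb E\sum_k\eta_kv_k^2=1.\tag{A.1}$$

For any bounded function $g$ of $z$, we have $\mathbb E[g\nu]=\mathbb E[gv_y]=\mathbb E[g\,f_z^\top v]$. Expanding $\mathbb E(f_z^\top v-g)^2\ge0$ yields

$$\mathbb E(f_z^\top v)^2\ge\mathbb E[2g\nu-g^2]=\mathbb E\nu^2-\mathbb E(\nu-g)^2.\tag{A.2}$$

**Step 2: Sampled labels.** Let $\bar v$ be the average of $v$ over the $r$ labels, and let $\mu=\mathbb E\nu^2$. Then $\mathbb E[\bar v\nu]=\mu$ and $\mathbb E\bar v^2=\mu+(1-\mu)/r$. The best multiple of $\bar v$ in (A.2) gives the bound $r\mu^2/(1+(r-1)\mu)$. This increases in $\mu$, and $\mu\ge\gamma$.

**Step 3: A label with a weight.** We claim that

$$\mathbb E[(\nu-\phi v_k)^2\mid x]\le\frac12\sum_j\eta_j(1-\eta_j)v_j^2.\tag{A.3}$$

If $c\le1/2$, the left side equals $\frac14\sum_j\eta_jv_j^2$. The claim follows because $1-\eta_j\ge1/2$.

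If $1/2<c<1$, put $d=1-c$ and $q=d/(2c)\le1/2$. Let $a_1$ and $a_2$ be the first and second moments of $v_j$ under the weights $\eta_j/d$, $j\ne\hat y$. The left side equals

$$(1-q)d^2a_1^2+q\big[c^2v_{\hat y}^2+d^2(a_2-a_1^2)\big]\le qc^2v_{\hat y}^2+(1-q)d^2a_2\le\frac{cd}2\big(v_{\hat y}^2+a_2\big).$$

The last step uses $(2c-d)d\le c^2$. Since $1-\eta_j\ge c$ for $j\ne\hat y$, this proves (A.3). If $c=1$, both sides vanish.

**Step 4: Rounding.** The rounding has variance at most $1/(4(s-1)^2)$, and $P(k=j\mid x)\le2\eta_j$. With $g=\tilde\phi v_k$, (A.1) and (A.3) give

$$\mathbb E(\nu-g)^2\le\frac{1-\gamma}2+\frac1{2(s-1)^2}.$$

Substituting into (A.2) completes the proof. $\square$

### A.2 PROOF OF LEMMA 5.2

**Step 1: Conditioning on the size.** By Jensen's inequality, revealing $N$ along with $z$ can only increase $\tau$. Given $N=n$, let $p_k(z)=P(k\in x\mid z,N=n)$. Then $\sum_kp_k=n$, and the label posterior is $(p_k/n)_k$. Hence

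$$\tau(z)\le\sum_nP(N=n)\frac{V_n}{n^2}\le\ell(\gamma')\max_nV_n,\qquad V_n=\mathbb E\Big[\sum_k\big(p_k-\tfrac nK\big)^2\,\Big|\,N=n\Big].$$

We work conditionally on $N=n$ from now on.

**Step 2: Counting bound.** For $u>0$ and a bin $b$, let $H(b)=\{k:p_k(b)>u\}$. Then $|H(b)|\le n/u$, and

$$V_n\le\mathbb E\sum_kp_k^2\le un+\mathbb E\sum_{k\in H(z)}p_k=un+\mathbb E|x\cap H(z)|.$$

If $|x\cap H(z)|>r$, then $x$ contains an $(r+1)$-subset of one of the $B$ fixed sets $H(b)$. There are at most $B(n/u)^{r+1}$ such subsets, and each lies in $x$ with probability at most $(n/K)^{r+1}$. Therefore

$$V_n\le un+r+nB\Big(\frac{n^2}{uK}\Big)^{r+1}.$$

Choose $u$ with $u^{r+2}=B(n^2/K)^{r+1}$. Then

$$V_n\le r+2nu\le r+2n^3(B/K^{r+1})^{1/(r+2)},$$

which proves (i).

**Step 3: Entropy bound.** If $n=K$, then $V_n=0$. Otherwise let $p=n/K$, and let $h$ and $d$ denote binary entropy and binary relative entropy. Subadditivity bounds the conditional entropy of $x$ given $z$ from above by $\mathbb E\sum_kh(p_k)$. That conditional entropy is also at least

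$$\ln\tbinom Kn-\ln B\ge Kh(p)-\ln(K+1)-\ln B.$$

Since $\mathbb Ep_k=p$ and $K+1\le B^2$, it follows that

$$\mathbb E\sum_kd(p_k\|p)=Kh(p)-\mathbb E\sum_kh(p_k)\le3\ln B.$$

The second derivative of $q\mapsto d(q\|p)$ is at least $1/q$. Taylor's formula gives

$$d(q\|p)\ge(q-p)^2\int_0^1\frac{1-t}{p+t}\,dt\ge(q-p)^2\big(\ln(1/p)-1\big).$$

Averaging with Pinsker's inequality $d(q\|p)\ge2(q-p)^2$ yields $d(q\|p)\ge\frac12\ln(e/p)(q-p)^2$. This is a weak form of an inequality of Ordentlich and Weinberger [2005]. Thus $V_n\le6\ln B/\ln(eK/n)$.

We have $n\le\min\{K,2/\gamma\}$, so $\ln(eK\gamma)\le2\ln(eK/n)$. Also, $\gamma\ge1/K$ gives $\gamma'\le2\gamma$, so $\ell(\gamma')\le\frac92\gamma^2$ by (2). Together these give the second bound in (ii). The first follows from $\tau(z)\le\tau(x)=\gamma(K-1)/K$. $\square$

### A.3 PROOFS OF THEOREMS 5.3 AND 5.4 AND COROLLARY 5.5

**Theorem 5.3.** Take $r=\lfloor\log_KB\rfloor\ge\frac12\log_KB$. Lemma 5.1 gives $\gamma(z_r)\ge\frac12\min\{\gamma,r\gamma^2\}$, which proves the lower bound. The upper bound follows from (3), Lemma 5.2(ii) and $\gamma(z)\le\gamma(x)$.

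The choice $r=\lceil1/\gamma\rceil$ retains $\gamma/2$. Conversely, positive separation requires $B\ge K$ by rank. The upper bound then shows that retaining $\gamma/2$ requires $\ln B\ge\ln(eK\gamma)/(216\gamma)$. $\square$

**Theorem 5.4.** For fixed $\gamma$, we have $m\le1/\gamma$ and $\ell(\gamma')\to\ell(\gamma)$. The displayed bounds follow from Lemma 5.1, Lemma 5.2(i) and (3). Parts (i) and (iii) then follow from the definition of $\ell$ and (2). For (ii), note that $\ell(\gamma)=(3\gamma-1)/2$ on $[1/2,1]$, and use $\tilde z_s$ with $s=\lfloor B/K\rfloor$. $\square$

**Corollary 5.5.** Lemma 5.1 gives $J(z_1)\le J_0$. Any $Ks$-binning satisfies $J/J_0\ge s(\gamma^2/\gamma(z))^2$. On $P_{K,\gamma}$, this is at least 2 when $s\ge2/\gamma^2$, because $\gamma(z)\le\gamma$. Uniformly over smaller $s$, Lemma 5.2(i), (2) and (3) give $\gamma(z)\le(\frac98+o(1))\gamma^2$. The ratio is then at least $(\frac{64}{81}-o(1))s$, and $128/81>3/2$. $\square$

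## B PROOFS FOR SECTION 5.2: ONLINE ESTIMATION OF $\pi$

**Step 1: Upper bound.** The target law of $z$ has density $Kf_z^\top\pi_{\rm te}\le1+\rho$ with respect to its source law. Hence $\mathbb E_{\rm te}f_z=M_z\pi_{\rm te}$. If $\bar f$ is the average of $f_z$ over the stream, then $\hat\pi_T=M_z^{-1}\bar f$ is unbiased, and

$$\mathbb E_{\rm te}\|\hat\pi_T-\pi_{\rm te}\|_2^2\le\frac{1+\rho}T\,\mathbb E\|M_z^{-1}f_z\|_2^2=\frac{1+\rho}{TK}\operatorname{tr}M_z^{-1}\le\frac{1+\rho}{T\gamma(z)}.\tag{B.1}$$

For $z=z_1$, we have $f_z=M_xe_z$ and $M_z=M_x^2$, so this estimator is BBSE. The constant estimate $\mathbf 1/K$ has risk at most $\rho^2/K$.

**Step 2: A prior on the shift.** Take the source $P_{K,\gamma}$. We use the van Trees argument [Gill and Levit, 1995] in the manner of Barnes et al. [2020].

Draw $\xi_1,\dots,\xi_K$ independently with density proportional to $(1-4u^2/\rho^2)^2$ on $[-\rho/2,\rho/2]$. This density vanishes at the endpoints and has Fisher information $40/\rho^2$. Let $\bar\xi$ be the mean of the $\xi_k$, and put

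$$v=\xi-\bar\xi\mathbf 1,\qquad \pi_{\rm te}=(\mathbf 1+v)/K.$$

Then $\|v\|_\infty\le\rho$ and $\operatorname{div}_\xi v=K-1$.

**Step 3: Information in the stream.** Condition on the method's own randomness. Let $p$ be the joint density of $\xi$ and the $T$ bin indices. Expectations in the rest of this proof refer to $p$.

Given $\xi$ and the past, bin $b$ of the current binning has probability $P_{\rm tr}(b)(1+f_b^\top v)$. Its score in $\xi$ is

$$\frac{f_b-\mathbf 1/K}{1+f_b^\top v}.$$

This score has conditional mean zero, and its conditional mean squared norm is at most $\tau_B/(1-\rho)$. The scores of the prior and of the different rounds are therefore orthogonal, and

$$\mathbb E\|\nabla_\xi\ln p\|_2^2\le\frac{T\tau_B}{1-\rho}+\frac{40K}{\rho^2}.$$

**Step 4: Final bound.** Put $\hat v=K\hat\pi_T-\mathbf 1$. Integration by parts gives $\mathbb E\langle\hat v-v,\nabla_\xi\ln p\rangle=K-1$. By Cauchy–Schwarz,

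$$\mathbb E\|\hat\pi_T-\pi_{\rm te}\|_2^2\ge\frac{(1-1/K)^2}{T\tau_B/(1-\rho)+40K/\rho^2}.\tag{B.2}$$

Part (i) of Theorem 5.6 follows from Step 1 with $z_r$, $r=\lfloor\log_KB\rfloor$, and from (B.2) with Lemma 5.2(ii). Part (ii) follows from (B.1) with $z_1$, and from (B.2) with $\tau_B\le\gamma^2+o(1)$, which Lemma 5.2(i) provides.

The prior does not depend on $T$, and the right side of (B.2) decreases in $T$. The same bound therefore holds for the error averaged over rounds. $\square$

## C PROOFS FOR SECTION 5.3: EQUAL-MASS BINS

We specify a finite balanced source by nonzero vectors $a\in\mathbb R_+^K$, called *atoms*, that sum to $\mathbf 1$. Each atom is one input, with $P(x=a\mid y=k)=a_k$. Its *weight* is $|a|=\sum_ka_k$, its probability is $|a|/K$, and its posterior is $a/|a|$. Then

$$u^\top(I-M_x)u=\sum_aQ_a(u),\qquad Q_a(u)=\sum_ka_ku_k^2-\frac{(a^\top u)^2}{|a|}\le\sum_ka_ku_k^2.\tag{C.1}$$

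Multiples of $e_k$, called *singletons*, have $Q_a=0$. A list of atoms whose sum is at most $\mathbf 1$ can always be completed by singletons.

### C.1 PROOF OF THEOREM 5.7(I)

Take the atom $\frac{1-\gamma}2(\mathbf 1+e_1)$ and complete by singletons. By (C.1), $\gamma(x)\ge\gamma$.

Class 1 lies entirely in the region $\{\hat y=1\}$. Each of the $s$ bins in this region has probability at least $(1-\gamma)/(2s)$. Thus

$$\gamma(z_s^{\rm em})\le e_1^\top M_{z_s^{\rm em}}e_1=\sum_b\frac{P(b\mid y=1)^2}{KP(b)}\le\frac{2s}{(1-\gamma)K}.$$

Finally, $J/J_0\ge\gamma^4s/\gamma(z_s^{\rm em})^2\ge\gamma^4s/\gamma(z_s^{\rm em})$, which gives the second claim. $\square$

### C.2 PROOF OF THEOREM 5.7(II): THE EXAMPLE

**Step 1: A cycle of levels.** Let $R=\lceil\ln^2K\rceil$ and $\zeta=R^{-1/2}$. Let $L$ be the largest even integer with $R^{L+1}\le K/s$, so that $L\sim\ln K/(2\ln\ln K)$. Put

$$\omega=3^{1/(L-1)},\qquad q=\frac\omega{1+\omega}=\frac12+\frac{\ln3+o(1)}{4L}.$$

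Take disjoint sets of classes $V_1,\dots,V_L$ with $|V_l|=R^l$. Their union $V$ has size $n_0\le2K/(sR)$. We first build a source on $V$ from the following atoms:

- $qR^{-(l+1)}\big(e_i+(1+\zeta)e_j\big)$ for $l<L$, $i\in V_l$ and $j\in V_{l+1}$, with top label $j$;
- $\frac1{4R}(2e_i+\mathbf 1_{V_L})$ for $i\in V_1$, with top label $i$.

For large $K$, these sum to less than 1 in every coordinate. Complete them by singletons.

**Step 2: Separation.** An atom of the first kind satisfies

$$Q_a(u)\le\frac{q(1+\zeta)}{2R^{l+1}}(u_i-u_j)^2\le\frac{q(1+\zeta)}{2R^{l+1}}\big[(1+\zeta)u_i^2+(1+\zeta^{-1})u_j^2\big].$$

For the second kind, use the bound in (C.1). After summation, the coefficient of $u_k^2$ is $q/2+O(\zeta)$ for $k\notin V_L$ and $1/4+O(\zeta)$ for $k\in V_L$. The separation is therefore at least

$$1-\frac q2-O(\zeta)=\frac34-\Big(\frac{\ln3}4+o(1)\Big)\frac{\ln\ln K}{\ln K}.\tag{C.2}$$

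**Step 3: A shift invisible to the top label.** Set $v_k=W_l/R^l$ on $V_l$, where $W_l=(-\omega)^{l-1}$ for $l<L$ and $W_L=-4(1-q)$. For $k\in V_l$, the sum of $a^\top v$ over atoms with top label $k$ is $R^{-l}$ times

$$\begin{cases}(1-q)W_1+\frac14W_L,&l=1,\\ (1-q)W_l+qW_{l-1},&1<l<L,\\ \frac34W_L+qW_{L-1},&l=L.\end{cases}$$

All three expressions vanish, because $q=\omega(1-q)$, $L$ is even, and $\omega^{L-1}=3$. Summing over $k$ also gives $\mathbf 1^\top v=0$.

**Step 4: Moving the quantiles.** Let $Z$ contain the other $n=K-n_0$ classes, and set $v=0$ on $Z$. Put $\kappa=2sn_0/n=O(1/R)$.

For $k\in V$, let $\mu_k$ be the total weight of the Step 1 atoms with top label $k$, so that $\sum_k\mu_k=n_0$. Let $O_k$ be the set of classes on which $v$ has the sign opposite to $v_k$, and put $\theta_k=|v_k|/\sum_{i\in O_k}|v_i|$. Each sign occurs at least twice and $\mathbf 1^\top v=0$, so $\theta_k<1$.

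Multiply all Step 1 atoms, including singletons, by $1-\kappa$. For each $k\in V$, add the atom

$$b_k=\frac{s\mu_k}{n}\big(\mathbf 1_Z+2e_k+2\theta_k\mathbf 1_{O_k}\big).$$

It has top label $k$, weight at least $s\mu_k$, and confidence at most $2/n$. It also satisfies $b_k^\top v=0$.

The unused mass on $V$ is $h=\kappa\mathbf 1_V-\sum_kb_k|_V$. Its entries lie in $[0,\kappa]$, and $h^\top v=0$. Add the atom $h+2\kappa e_j$ for one $j\in Z$, which has top label $j$. Complete $Z$ by singletons.

The new non-singleton atoms sum to at most $3\kappa$ in each coordinate. By (C.1), the bound (C.2) still holds.

**Step 5: Every bin misses the shift.** Fix $k\in V$. The old atoms in $\{\hat y=k\}$ have confidence at least $1/n_0>2/n$, and they carry at most a fraction $1/(s+1)$ of the region. They all lie in its highest bin, where their contributions cancel by Step 3. The rest of the region consists of portions of $b_k$, which is orthogonal to $v$.

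Every atom with top label in $Z$ is also orthogonal to $v$. Hence $f_z^\top v=0$ in every bin, and $\gamma(z_s^{\rm em})=0$. $\square$

### C.3 PROOF OF THEOREM 5.7(II): THE CONVERSE

Suppose $\gamma(z_s^{\rm em})=0$. Since $\hat y$ is a function of the bin, some $v\ne0$ satisfies $\mathbb E[v_y\mid\hat y]=0$.

**Step 1: A pointwise inequality.** Fix $\alpha\in(0,1/4)$, and put

$$\varepsilon=\frac{\ln(3-6\alpha)}{\ln K},\qquad U=(\alpha^2/\varepsilon)^2,\qquad \beta=U^{-\varepsilon},\qquad S=2+2\beta.$$

For large $K$, we have $1-\alpha/2\le\beta\le1$. Let $u_k=\operatorname{sgn}(v_k)|v_k|^{(1+\varepsilon)/2}$. We claim that every probability vector $\eta$ with top label $\hat y$ satisfies

$$\operatorname{sgn}(v_{\hat y})|v_{\hat y}|^\varepsilon\,\eta^\top v\ \ge\ \alpha(\eta^\top u)^2+(S-\alpha)\sum_k\eta_k^2u_k^2-(S-1)\sum_k\eta_ku_k^2.\tag{C.3}$$

**Step 2: Reduction to one variable.** Relabel so that $\hat y=1$, and let $c=\eta_1\ge1/K$. Define

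$$H=S-1-(S-\alpha)\min\{c,1-c\}-\alpha(1-c).$$

This piecewise linear function of $c$ is smallest at $c=1/2$, so $H\ge\beta$. If $c\le\alpha$, then $H\ge3-6\alpha=K^\varepsilon$.

For $k>1$ we have $\eta_k\le\min\{c,1-c\}$. Cauchy–Schwarz gives $(\sum_{k>1}\eta_ku_k)^2\le(1-c)\sum_{k>1}\eta_ku_k^2$. The right side of (C.3) is therefore at most

$$\big(Sc^2-(S-1)c\big)u_1^2+\sum_{k>1}\eta_k\big(2\alpha c\,u_1u_k-Hu_k^2\big).$$

This proves (C.3) when $v_1=0$. Otherwise we may take $v_1=1$, since both sides are even and homogeneous of degree $1+\varepsilon$ in $v$. The left side minus the right side is then at least

$$\sum_{k>1}\eta_k\big[Sc+v_k-2\alpha c\,u_k+Hu_k^2\big].$$

**Step 3: Each bracket is nonnegative.** If $v_k\ge0$, the bracket is at least $Sc-\alpha^2c^2/H\ge0$. If $v_k=-t<0$, we need

$$t(1-Ht^\varepsilon)\le Sc+2\alpha c\,t^{(1+\varepsilon)/2}.$$

When $c\le\alpha$, the left side is positive only for $t<1/K\le c$, and it is then at most $c$.

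When $c>\alpha$, the inequalities $1-e^{-w}\le w$ and $\ln w\le\sqrt w$ give

$$t(1-Ht^\varepsilon)\le t\big(1-(t/U)^\varepsilon\big)\le\varepsilon t\ln(U/t)\le\varepsilon\sqrt{tU}=\alpha^2\sqrt t.$$

This is at most $Sc$ for $t\le1$, and at most $2\alpha c\,t^{(1+\varepsilon)/2}$ for $t\ge1$. This proves (C.3).

**Step 4: Final bound.** The left side of (C.3) has expectation zero, because $\mathbb E[v_y\mid\hat y]=0$. By (A.1), the right side has expectation at least $(S\gamma(x)-S+1)\,\mathbb Eu_y^2$. Hence

$$\gamma(x)\le1-\frac1S\le\frac34-\frac{1-\beta}8.$$

As $K\to\infty$,

$$1-\beta\sim\varepsilon\ln U\sim2\ln(3-6\alpha)\,\frac{\ln\ln K}{\ln K}.$$

Since $\alpha$ may be arbitrarily small, this matches (C.2). $\square$
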